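\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\KK}{\mathcal K_K}
\newcommand{\En}{\mathcal E}
\newcommand{\hcap}{\operatorname{cap}}

\title{Improving Korenblum's Constant and Extending the Principle\\ to Exceptional Sets of Small Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korenblum's maximum principle says that if two holomorphic functions on the unit disk satisfy $|f|\le |g|$ outside a small concentric disk, then their Bergman norms are ordered in the same way. We show that the exceptional set can have any shape, position and number of components, provided that its hyperbolic capacity is small enough:
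\[
\hcap\{|f|>|g|\}\le 0.592\quad\Longrightarrow\quad \|f\|_{A^2}\le\|g\|_{A^2}.
\]
Here a concentric disk of radius $c$ has capacity $c$. The implication is false with $0.66$ in place of $0.592$. For Korenblum's constant ($\mathcal K_K$), which concerns concentric disks only, the same argument gives
\[
\KK\ge 0.595,
\]
improving the bounds $0.356565$ of Saha et al.\ and $0.52755$ of Wikstr\"om. Both positive results hold in $A^p$ for every $2\le p<\infty$ and with every logarithmically subharmonic weight. The proofs compare $|g|^2-|f|^2$ with the Wronskian of $f$ and $g$ through isoperimetric inequalities, and need no computer certificate.
\end{abstract}

\section{Introduction}

Let $\D$ be the unit disk, $\T$ its boundary, and $dA=\pi^{-1}dx\,dy$. The Bergman norm of a holomorphic function is given by $\|f\|_{A^2}^2=\int_\D|f|^2\,dA$. Korenblum's constant $\KK$ is the supremum of the radii $c$ such that
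\[
|f|\le|g|\ \text{ on }\ c<|z|<1\quad\Longrightarrow\quad\|f\|_{A^2}\le\|g\|_{A^2}.
\]
Korenblum~\cite{Kor} conjectured that $\KK>0$, and Hayman~\cite{Hay} proved it. Saha et al.~\cite{Saha} recently obtained $\KK\ge0.356565$ by tightening one step in a proof of Wang~\cite{Wang25}. The best bounds in the literature are $0.52755\le\KK<0.6779$, due to Wikstr\"om~\cite{Wik2} and Wang~\cite{Wang08}.

The recent lower bounds compare Taylor coefficients, which has two drawbacks. First, it ties the argument to a round exceptional set. Second, the available coefficient inequalities are nearly exhausted: Wikstr\"om shows that his criterion fails from $0.527558$ on~\cite{Wik2}.

Our key idea is to pass through the Wronskian $W=f'g-fg'$. The quotient $f/g$ may have many poles in the exceptional set, but $W$ is holomorphic everywhere. Where $|f|>|g|$, a maximum principle shows that a large value of $|f|^2-|g|^2$ forces $W$ to be large on the boundary. Where $|f|<|g|$, a Schwarz lemma shows that a large $W$ forces $|g|^2-|f|^2$ to be large. Both steps are conformally invariant, so only the capacity of the exceptional set matters.

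\subsection{Contributions}

Write $\En(\varphi)=\frac1{2\pi}\int_\D|\nabla\varphi|^2\,dx\,dy$. The \emph{hyperbolic capacity} of an open set $U\subset\D$ is
\[
\hcap U=e^{-1/\En_U}\in[0,1],\qquad
\En_U=\inf\{\En(\varphi):\varphi\in W^{1,2}_0(\D),\ \varphi\ge1\text{ a.e.\ on }U\}.
\]
Thus $\hcap\{|z|<c\}=c$. A \emph{weight} is a function $w\ge0$ on $\D$ with $\log w$ subharmonic. Examples are $w=1$ and $w=(1-|z|^2)^\alpha$ with $-1<\alpha<0$. Given $f,g,w$ and an exponent $p$, we define the \emph{excess} $I_-$ and the \emph{reserve} $I_+$ by
\[
I_-=\int_{\{|f|>|g|\}}(|f|^p-|g|^p)\,w\,dA,\qquad
I_+=\int_{\{|f|<|g|\}}(|g|^p-|f|^p)\,w\,dA .
\]
If $I_-\le I_+$, then adding $\int_\D\min(|f|,|g|)^p\,w\,dA$ to both sides gives
\begin{equation}\label{eq:goal}
\int_\D|f|^p\,w\,dA\le\int_\D|g|^p\,w\,dA .
\end{equation}

\paragraph{Exceptional sets of small capacity.}
Our main result assumes nothing about the exceptional set except a bound on its capacity. The set need not be connected or relatively compact.

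\begin{theorem}\label{thm:main}
Let $f,g$ be holomorphic in $\D$, let $2\le p<\infty$, and let $w$ be a weight. If $\hcap\{|f|>|g|\}\le c$, where $0<c<1$, then
\[
I_+\ge\Lambda(c)\,I_-,\qquad\text{where}\quad\Lambda(c)=8s^3(s-1)^2(s+2),\quad s=\sqrt{\frac{1+c}{2c}}.
\]
In particular, \eqref{eq:goal} holds whenever $\hcap\{|f|>|g|\}\le0.592$.
\end{theorem}

\paragraph{Korenblum's constant ($\KK$).}
Theorem~\ref{thm:main} already gives $\KK\ge0.592$. For a round exceptional set we gain a little more.

\begin{theorem}\label{thm:disk}
Let $f,g$ be holomorphic in $\D$ with $|f|\le|g|$ on $0.595<|z|<1$. Then \eqref{eq:goal} holds for every $2\le p<\infty$ and every weight $w$. In particular, $\KK\ge0.595$.
\end{theorem}

\paragraph{An upper bound for the capacity threshold.}
The number $0.592$ is within $0.07$ of the best possible one.

\begin{theorem}\label{thm:upper}
There are $f,g\in A^2$ with $\hcap\{|f|>|g|\}<0.66$ and $\|f\|_{A^2}>\|g\|_{A^2}$.
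\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Author (year) & Exceptional set & Admissible radius or capacity\\
\midrule
Hayman (1999)~\cite{Hay} & disk & $0.04$\\
Hinkkanen (1999)~\cite{Hin} & disk & $0.15724$\\
Schuster (2006)~\cite{Sch} & disk & $0.21$\\
Wang (2025)~\cite{Wang25} & disk & $0.3554$\\
Saha et al.\ (2026)~\cite{Saha} & disk & $0.356565$\\
Wikstr\"om (2026)~\cite{Wik1} & disk & $0.4263$\\
Wikstr\"om (2026)~\cite{Wik2} & disk & $0.52755$\\
Theorem~\ref{thm:main} & any shape & $\mathbf{0.592}$\\
Theorem~\ref{thm:disk} & disk & $\mathbf{0.595}$\\
\bottomrule
\end{tabular}
\caption{Selected sizes of the exceptional set for which the principle holds in $A^2$.}
\end{table}

\section{A Framework for Wronskian Comparison}

\subsection{Motivating Example: A constant against the identity}\label{sec:example}

Take $f=c$, $g=z$, $p=2$ and $w=1$. The exceptional set is $|z|<c$, and $|W|=c$. Put $\omega=f/g$. Then
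\[
|f|^2-|g|^2=\frac{c^2-|z|^2}{c}\,|W|\quad(|z|<c),\qquad
|g|^2-|f|^2=\frac{1-|\omega|^2}{|\omega'|}\,|W|\quad(|z|>c).
\]
The first factor is the conformal radius of the exceptional disk. For a general pair, this identity becomes an upper bound for the excess. The second identity holds for every pair, and its factor is the reciprocal of the hyperbolic speed of $\omega$. So an upper bound on that speed gives a lower bound for the reserve.

\subsection{The Proof Blueprint}\label{sec:blueprint}

\paragraph{Regular setting.}
Until the approximation step we assume the following.
\begin{itemize}
\item $p=2$. In a neighborhood of $\overline\D$, the functions $f,g$ are holomorphic and the weight $w$ is smooth, positive and logarithmically subharmonic.
\item $E\subset\D$ is a finite union of disjoint closed Jordan domains $\overline{D_j}$ with analytic boundaries.
\item $|f|\le|g|$ on $\Omega=\D\setminus E$, and $I_->0$.
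\end{itemize}
Then $\omega=f/g$ is a nonconstant meromorphic function, so $|\omega|<1$ on $\Omega$. On $\Omega$ we have
\begin{equation}\label{eq:speed}
|W|=(|g|^2-|f|^2)\,\lambda,\qquad\text{where}\quad\lambda=\frac{|\omega'|}{1-|\omega|^2}.
\end{equation}

\paragraph{Level curves.}
Let $v$ be continuous on $\overline\D$ and harmonic in $\Omega$, with $v=1$ on $E$ and $v=0$ on $\T$. Put
\[
R=e^{1/\En(v)},\qquad\theta=R^{2(1-v)},\qquad\Gamma_t=\{\theta=t\}\quad(1<t<R^2).
\]
For $E=\{|z|\le c\}$ this gives $R=1/c$ and $\theta=|z|^2/c^2$. The critical values of $\theta$ are discrete in $(1,R^2)$, and we call the other values \emph{regular}. For regular $t$, the set $\Gamma_t$ is a finite union of disjoint analytic Jordan curves. We equip it with the measure $d\mu_t=|dz|/(\pi|\nabla\theta|)$. By the coarea formula, $dA=d\mu_t\,dt$ on $\Omega$.

Green's formula gives $\int_{\Gamma_t}|\nabla v|\,|dz|=2\pi\En(v)$, so $\int_{\Gamma_t}|\nabla\theta|\,|dz|=4\pi t$. By the Cauchy--Schwarz inequality, every continuous $\phi\ge0$ satisfies
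\begin{equation}\label{eq:CS}
\Big(\frac1{2\pi}\int_{\Gamma_t}\phi\,|dz|\Big)^2\le t\int_{\Gamma_t}\phi^2\,d\mu_t .
\end{equation}

\paragraph{Two intermediate estimates.}
The first lemma bounds the excess by the Wronskian on any level curve. The second is a Schwarz lemma for the possibly multiply connected domain $\Omega$. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[The Wronskian controls the excess]\label{lem:excess}
In the regular setting, for every regular $t$,
\[
\int_{\Gamma_t}(|W|w)^{2/3}\,d\mu_t\ge(2I_-)^{2/3}.
\]
\end{lemma}

\begin{lemma}[The capacity controls the speed]\label{lem:area}
In the regular setting, there is a locally absolutely continuous function $a$ on $(1,R^2)$ such that
\[
a'(t)=\int_{\Gamma_t}\lambda^2\,d\mu_t\quad\text{a.e.},\qquad\text{and}\qquad-\frac1{t-1}\le a(t)\le\frac t{R^2-t}\quad\text{for all }t .
\]
\end{lemma}

\subsection{Propagating the Estimates}

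\begin{proposition}\label{prop:main}
In the regular setting, $\displaystyle I_+\ge2I_-\int_1^{R^2}a'(t)^{-1/2}\,dt$.
\end{proposition}

\begin{proof}
Since $\omega$ is nonconstant, $a'>0$ almost everywhere. Lemma~\ref{lem:excess}, the identity \eqref{eq:speed} and H\"older's inequality give
\[
(2I_-)^{2/3}\le\Big(\int_{\Gamma_t}(|g|^2-|f|^2)\,w\,d\mu_t\Big)^{2/3}a'(t)^{1/3}
\]
for almost every $t$. So the integral over $\Gamma_t$ is at least $2I_-\,a'(t)^{-1/2}$. Now integrate in $t$.
\end{proof}

For the pair of Section~\ref{sec:example} we have $a(t)=-1/(t-1)$, and both Lemma~\ref{lem:excess} and Proposition~\ref{prop:main} are equalities.

\section{Case Studies}

\subsection{Case Study: Sets of Small Capacity}\label{sec:cap}

\paragraph{Setup.}
We need to minimize $\int(a')^{-1/2}$ subject to the two bounds of Lemma~\ref{lem:area}. Our comparison function follows the lower bound, then a straight line, then the upper bound. Put
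\[
s=\sqrt{(1+R)/2},\qquad d=2s(s-1),\qquad t_1=1+d,\qquad t_2=R^2-Rd .
\]
Then $R+1-d=2s$ and $t_2-t_1=(R+1)(R-1-d)=2sd>0$. Define
\[
\delta(t)=\begin{cases}t-1,&1<t\le t_1,\\ d,&t_1\le t\le t_2,\\ (R^2-t)/R,&t_2\le t<R^2,\end{cases}
\qquad
b(t)=\begin{cases}-1/(t-1),&1<t\le t_1,\\ -1/d+(t-t_1)/d^2,&t_1\le t\le t_2,\\ t/(R^2-t),&t_2\le t<R^2.\end{cases}
\]
Both functions are continuous. For $b$ at $t_2$ this is the identity $(2s-1)/d=(R-d)/d$. Moreover $b'=\delta^{-2}$, and
\[
\int_1^{R^2}\delta\,dt=\frac{d^2}2+2sd^2+\frac{Rd^2}2=d^2(s^2+2s)=\frac12\Lambda(1/R).
\]

\paragraph{Results.}
We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first the regular setting. The convex function $x^{-1/2}$ lies above its tangent at $x=\delta^{-2}$, so
\[
(a')^{-1/2}\ge\delta-\tfrac12\delta^3(a-b)'\quad\text{a.e.}
\]
Integrating by parts over a compact interval $J\subset(1,R^2)$ gives
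\[
\int_J(a')^{-1/2}\ge\int_J\delta-\tfrac12\big[\delta^3(a-b)\big]_{\partial J}+\tfrac12\int_J(\delta^3)'(a-b).
\]
The last integrand is nonnegative. Indeed, Lemma~\ref{lem:area} gives $a\ge b$ where $\delta$ increases and $a\le b$ where $\delta$ decreases. The same lemma gives $a-b=O(1/\delta)$ at both ends of $(1,R^2)$, so the boundary term tends to $0$ as $J$ exhausts the interval. Proposition~\ref{prop:main} now yields
\begin{equation}\label{eq:regular}
I_+\ge\Lambda(1/R)\,I_- .
\end{equation}
Appendix~\ref{app:approx} removes the regularity assumptions, which proves $I_+\ge\Lambda(c)I_-$ for $p=2$.

For $p>2$ we write
\begin{equation}\label{eq:p}
|g|^p-|f|^p=(|g|^2-|f|^2)\cdot\frac p2\int_0^1\big(x|g|^2+(1-x)|f|^2\big)^{p/2-1}\,dx .
\end{equation}
For each $x$, the function $(x|g|^2+(1-x)|f|^2)^{p/2-1}w$ is again a weight. Apply the case $p=2$ with this weight and integrate in $x$.

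Finally, for $c=0.592$ we have $s^2=199/148$, so $s>1.1595$ and
\[
\Lambda(0.592)>8\,(1.1595)^3(0.1595)^2(3.1595)>1.002.\qedhere
\]
\end{proof}

\subsection{Case Study: The Korenblum Constant}

\paragraph{Setup.}
Let $E=\{|z|\le c\}$ and $\ell=\log(1/c)$. The Schwarz--Pick lemma on the annulus $\Omega$ gives the pointwise bound
\[
\lambda(z)\le\frac1{\rho(|z|)},\qquad\rho(r)=\frac{2\ell}\pi\,r\sin\frac{\pi\log(1/r)}\ell .
\]
We use this in place of the two bounds on $a$.

\paragraph{Results.}
The integral in Proposition~\ref{prop:main} can then be estimated in closed form.

\begin{proof}[Proof of Theorem~\ref{thm:disk}]
In the regular setting, $\Gamma_t$ is the circle of radius $r=c\sqrt t$, and $\mu_t$ has mass $c^2$. Hence $a'(t)\le c^2/\rho(r)^2$, and Proposition~\ref{prop:main} gives
\[
\frac{I_+}{I_-}\ge\frac4{c^3}\int_c^1\rho(r)\,r\,dr
=\frac{8\ell}{\pi c^3}\int_0^\ell e^{-3x}\sin\frac{\pi x}\ell\,dx
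=\frac{8(1+c^{-3})}{9+\pi^2/\ell^2}.
\]
For $c=0.595$ we have $c^{-3}>4.74$ and $\ell>0.519$. The numerator exceeds $45.9$ and the denominator is less than $45.7$. So $I_+\ge I_-$ for all $c$ close enough to $0.595$. This conclusion is trivial when $I_-=0$.

For general $f,g,w$ and $p=2$, take $\tau<1$ close to $1$. By mollification, $\log w(\tau z)$ is a decreasing limit of smooth subharmonic functions $\log w_n$ near $\overline\D$. Apply the regular case to $f(\tau z)$, $g(\tau z)$ and $w_n$, with $c=0.595/\tau$. Let $n\to\infty$ by dominated convergence, and then $\tau\to1$ by monotone convergence. The case $p>2$ follows from \eqref{eq:p}.
\end{proof}

\subsection{Case Study: A Counterexample of Capacity Below $0.66$}

\paragraph{Setup.}
We use pairs of the type that Wang introduced to bound $\KK$ from above~\cite{Wang08}, with exponent $6$ in place of $10$. Let $\alpha_0=\sqrt{2/5}$ and $\beta=\alpha_0/2$. For $\alpha$ near $\alpha_0$ put
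\[
f_\alpha(z)=\frac{\alpha+z^6}{(1-\beta z^6)^2},\qquad g_\alpha(z)=\frac{z(1+\alpha z^6)}{(1-\beta z^6)^2}.
\]

\paragraph{Results.}
The two norms are equal at $\alpha=\alpha_0$, and $\|f_\alpha\|_{A^2}>\|g_\alpha\|_{A^2}$ for slightly larger $\alpha$. In the variable $z^6$ the exceptional set lies in a small off-center disk, whose capacity is explicit. Appendix~\ref{app:upper} carries out both computations and proves Theorem~\ref{thm:upper}.

\section{Discussion}

\subsection{What does the capacity hypothesis add?}

A set of small capacity need not fit in a disk of fixed radius $c<1$, even after an automorphism of $\D$. For example, take $f=\varepsilon$ and $g=z^n-r^n$, with $n\ge2$ and $r$ close to $1$. As $\varepsilon\to0$, the exceptional set shrinks to $n$ points spread around the boundary, and its capacity tends to $0$. No bound on $\KK$ applies to exceptional sets of this kind, while Theorem~\ref{thm:main} does.

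\subsection{What are the limits of the method?}

We determine neither $\KK$ nor the best capacity threshold. They lie in $[0.595,\,0.6779]$ and $[0.592,\,0.66]$ respectively. One source of loss is that Lemmas~\ref{lem:excess} and~\ref{lem:area} are used separately, although they concern the same function $f/g$.

The restriction $p\ge2$ comes from \eqref{eq:p}, and we make no claim for $1\le p<2$. For $0<p<1$ the principle fails even for disks~\cite{BK}. We also do not address Grothendieck's constant, the other subject of~\cite{Saha}.

\section{Related Work}

\textbf{Lower bounds for Korenblum's constant.}
Schuster~\cite{Sch} and Wang~\cite{Wang25} control $f/g$ on circles by the M\"obius pseudodistance of the annulus, refining the approach of Hinkkanen~\cite{Hin}. Saha et al.~\cite{Saha} sharpen Wang's estimate of the inner excess, and Wikstr\"om~\cite{Wik1} combines Wang's circle estimates by moment duality. Wikstr\"om's later bound~\cite{Wik2} views $f/g$ as a contractive multiplier on Hardy spaces of the annulus. These last three results rely on certified numerics.

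\textbf{Reverse Schwarz--Pick inequalities.}
Dyakonov~\cite{Dya} bounds $(1-|\phi|^2)/(1-|z|^2)$, for a self-map $\phi$ of the disk, in terms of the outer function with modulus $|\phi'|$. Lemma~\ref{lem:reverse} below is a version for quotients with both zeros and poles. Its proof is the maximum-point argument of Ahlfors~\cite{Ahl}.

\textbf{Isoperimetric methods.}
Applying the isoperimetric inequality to the level curves of a condenser goes back to Carleman~\cite{Car18}. For the hyperbolic version see Gehring~\cite{Geh}. We use this device twice: for a metric built from the Wronskian, and for the signed area enclosed by the image curves. The sharp constant in Lemma~\ref{lem:excess} comes from Kulikov's contractive embeddings~\cite{Kul}.

\section{Conclusion}

For $2\le p<\infty$ and logarithmically subharmonic weights, Korenblum's principle holds whenever the exceptional set has hyperbolic capacity at most $0.592$. For concentric disks the radius $0.595$ is admissible. The exact thresholds in both problems remain to be found.

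\appendix

\section{Mathematical Background}

Besides standard facts about subharmonic and Sobolev functions, we use three known inequalities.

\paragraph{Kulikov's inequality.}
For every holomorphic $H$ on $\D$,
\begin{equation}\label{eq:Kul}
2\int_\D|H|^3(1-|z|^2)\,dA\le\Big(\int_\D|H|^2\,dA\Big)^{3/2}.
\end{equation}
This is \cite[Corollary 1.3]{Kul} with $p=\alpha=2$ and $q=\beta=3$, in the notation used there.

\paragraph{Carleman's inequality.}
Let $D$ be a Jordan domain with analytic boundary. If $M$ is positive and continuous on $\overline D$, and $\log M$ is subharmonic in $D$, then~\cite{Car21,BR}
\begin{equation}\label{eq:Car}
\int_DM^2\,dA\le\Big(\frac1{2\pi}\int_{\partial D}M\,|dz|\Big)^2 .
\end{equation}

\paragraph{The hyperbolic isoperimetric inequality.}
If $B$ is a relatively compact subset of $\D$ with piecewise smooth boundary, then~\cite{Oss}
\begin{equation}\label{eq:iso}
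\frac1{2\pi}\int_{\partial B}\frac{|d\zeta|}{1-|\zeta|^2}\ge\Psi\Big(\int_B\frac{dA}{(1-|\zeta|^2)^2}\Big),\qquad\Psi(x)=\sqrt{x+x^2}.
\end{equation}
The function $\Psi$ is increasing and concave with $\Psi(0)=0$, so it is subadditive.

\section{Proofs of the Intermediate Estimates}\label{app:lemmas}

\subsection{A reverse Schwarz--Pick inequality}

\begin{lemma}\label{lem:reverse}
In a neighborhood of $\overline\D$, let $F,G$ be holomorphic, and let $u$ be smooth and positive with $\log u$ subharmonic. Let $h$ be continuous on $\overline\D$ and harmonic in $\D$. If $|F|\le|G|$ on $\T$ and $|F'G-FG'|\,u\le e^h$ in $\D$, then
\[
(|F|^2-|G|^2)\,u\le(1-|z|^2)\,e^h\quad\text{in }\D .
\]
\end{lemma}

\begin{proof}
Put $q=|F|^2-|G|^2$. Expanding the products gives
\[
q\,\partial\bar\partial q-|\partial q|^2=(|F|^2-|G|^2)(|F'|^2-|G'|^2)-|F'\overline F-G'\overline G|^2=-|F'G-FG'|^2 .
\]
Fix $r>1$ and consider $\Phi=q\,u\,e^{-h}/(r^2-|z|^2)$. It is continuous on $\overline\D$ and nonpositive on $\T$. If its maximum is positive, the maximum is attained at an interior point where $q>0$. At that point,
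\[
0\ge\partial\bar\partial\log\Phi\ge-\frac{|F'G-FG'|^2}{q^2}+\frac{r^2}{(r^2-|z|^2)^2}.
\]
So $q/(r^2-|z|^2)\le|F'G-FG'|/r$ there, and hence $\Phi\le1/r$ there. In all cases $\Phi\le1$ on $\D$. Let $r\to1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:excess}}

Fix $\varepsilon>0$ and put $m=(|W|^2+\varepsilon)^{1/2}w$. Then $\log m$ is smooth and subharmonic. Let $h_j$ be the harmonic function in $D_j$ with boundary values $\log m$, so that $m\le e^{h_j}$ in $D_j$. Define
\[
M=m^{1/3}\ \text{ on }\Omega,\qquad M=e^{h_j/3}\ \text{ on }\overline{D_j}.
\]
The function $\log M$ is the Poisson modification of $\frac13\log m$, so it is continuous and subharmonic in $\D$. For $1\le t<R^2$ let
\[
S(t)=\int_{\{\theta\le t\}}M^2\,dA,\qquad\text{so that}\quad S(1)=\int_EM^2\,dA .
\]

\paragraph{Inside $E$.}
Let $\chi$ map $\D$ conformally onto $D_j$. It extends conformally across $\T$. Apply Lemma~\ref{lem:reverse} with
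\[
F=f\circ\chi,\qquad G=g\circ\chi,\qquad u=w\circ\chi,\qquad h=h_j\circ\chi+\log|\chi'| .
\]
Its hypotheses hold because $F'G-FG'=(W\circ\chi)\chi'$, and because $|f|\le|g|$ on $\partial D_j$ by continuity. Choose a holomorphic $H$ on $\D$ with $|H|=e^{h_j\circ\chi/3}|\chi'|$. Changing variables and using \eqref{eq:Kul}, we get
\[
2\int_{D_j}(|f|^2-|g|^2)_+\,w\,dA\le2\int_\D(1-|z|^2)|H|^3\,dA\le\Big(\int_\D|H|^2\,dA\Big)^{3/2}=\Big(\int_{D_j}M^2\,dA\Big)^{3/2}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:inner}
2I_-\le S(1)^{3/2}.
\end{equation}

\paragraph{Outside $E$.}
Let $t$ be regular. The compact set $\{\theta\le t\}$ has boundary $\Gamma_t$, so it is covered by the closed Jordan domains bounded by the components of $\Gamma_t$. Apply \eqref{eq:Car} to each of these domains and add. By \eqref{eq:CS},
\begin{equation}\label{eq:growth}
S(t)\le\Big(\frac1{2\pi}\int_{\Gamma_t}M\,|dz|\Big)^2\le t\int_{\Gamma_t}M^2\,d\mu_t .
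\end{equation}
By the coarea formula, $S$ is absolutely continuous, and the right side equals $tS'(t)$ almost everywhere. Hence $S(t)/t$ is nondecreasing. Now \eqref{eq:growth} and \eqref{eq:inner} give
\[
\int_{\Gamma_t}m^{2/3}\,d\mu_t\ge\frac{S(t)}t\ge S(1)\ge(2I_-)^{2/3}.
\]
Let $\varepsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:area}}

\paragraph{Signed area.}
The one-form $\eta=\operatorname{Im}(\bar\zeta\,d\zeta)/\big(2\pi(1-|\zeta|^2)\big)$ on $\D$ satisfies $d\eta=dA/(1-|\zeta|^2)^2$. For regular $t$, orient $\Gamma_t$ as the boundary of $\{\theta\le t\}$ and put
\[
a(t)=\int_{\Gamma_t}\omega^*\eta .
\]
By Stokes' theorem, $a(t')-a(t)=\int_{\{t<\theta<t'\}}\lambda^2\,dA$ for regular $t<t'$. So $a$ extends to a nondecreasing, locally absolutely continuous function on $(1,R^2)$ with the stated derivative.

\paragraph{A differential inequality.}
Fix a regular $t$, and let $\nu(\zeta)$ be the winding number of the cycle $\omega(\Gamma_t)$ about $\zeta$. This cycle consists of finitely many analytic arcs, $\nu$ has compact support in $\D$, and $a(t)=\int_\D\nu\,d\eta$. For $k\ge1$ put $B_k=\{|\nu|\ge k\}$ and $x_k=\int_{B_k}d\eta$. Then $|a(t)|\le\sum_kx_k$.

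Across an arc that the cycle traverses $j$ times, $|\nu|$ jumps by at most $j$. Such an arc therefore separates $B_k$ from its complement for at most $j$ values of $k$. So the hyperbolic perimeters of the sets $B_k$ add up to at most the hyperbolic length of the cycle. By \eqref{eq:iso} and the subadditivity of $\Psi$,
\[
\Psi(|a(t)|)\le\sum_k\Psi(x_k)\le\frac1{2\pi}\int_{\Gamma_t}\lambda\,|dz| .
\]
Squaring and using \eqref{eq:CS}, we obtain
\begin{equation}\label{eq:ode}
|a(t)|+a(t)^2\le t\,a'(t)\quad\text{a.e.}
\end{equation}

\paragraph{The two bounds.}
Suppose $a(t_0)>0$. Then $a>0$ on $[t_0,R^2)$, and there \eqref{eq:ode} gives
\[
\big(t(1+1/a)\big)'=\frac{a^2+a-ta'}{a^2}\le0 .
\]
Hence $t_0(1+1/a(t_0))\ge t$ for all $t\in[t_0,R^2)$. This gives $a(t_0)\le t_0/(R^2-t_0)$.

Suppose $a(t_0)<0$. Then $a<0$ on $(1,t_0]$, and there \eqref{eq:ode} gives
\[
\Big(\frac{1-1/a}t\Big)'=\frac{ta'-a^2-|a|}{t^2a^2}\ge0 .
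\]
Hence $(1-1/a(t_0))/t_0\ge1/t$ for all $t\in(1,t_0]$. This gives $a(t_0)\ge-1/(t_0-1)$. In the remaining cases the bounds hold by sign. \qed

\section{Removing the Regularity Assumptions}\label{app:approx}

We deduce Theorem~\ref{thm:main} for $p=2$ from \eqref{eq:regular}. Let $U=\{|f|>|g|\}$, which we may assume nonempty. The function $\Lambda$ is continuous and decreasing, so we may also assume $\hcap U<c$. Choose $\varphi\in W_0^{1,2}(\D)$ with $\varphi\ge1$ a.e.\ on $U$ and $\En(\varphi)<1/\log(1/c)$. Let $\varepsilon\in(0,1/2)$ be so small that
\begin{equation}\label{eq:energy}
(1-\varepsilon)^{-2}\En(\varphi)\le1/\log(1/c).
\end{equation}

\paragraph{Circles that avoid $U$.}
For almost every $r$, the function $x\mapsto\varphi(re^{ix})$ is absolutely continuous, equals the trace of $\varphi$ on $r\T$, and is at least $1$ on $U\cap r\T$. For such $r$,
\[
\max_{r\T}\varphi^2\le\int_0^{2\pi}\big(\varphi^2+2|\varphi||\nabla\varphi|\big)(re^{ix})\,dx .
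\]
Hardy's inequality gives $\varphi/(1-|z|)\in L^2(\D)$. Therefore
\[
\int_{1/2}^1\Big(\max_{r\T}\varphi^2\Big)\frac{dr}{1-r}<\infty .
\]
Hence $\max_{r\T}|\varphi|<\varepsilon$ for a set of radii $r\in(1-\varepsilon,1)$ of positive measure. The corresponding circles do not meet $U$. Since $U$ is nonempty, it follows that $g\not\equiv0$ and that $\omega=f/g$ is nonconstant.

The moduli of the zeros of $g$ are discrete in $[0,1)$. So we can pick two such radii $r'<r$ for which $g$ has no zero in $r'\le|z|\le r$. By the maximum principle, $|\omega|\le1$ on that annulus.

\paragraph{A regular exceptional set.}
Take $0<\kappa<1$ such that no critical value of $\omega$ on $r\overline\D$ has modulus $1/\kappa$. This excludes only finitely many $\kappa$. The set
\[
K=\{z\in\D:|\omega(rz)|\ge1/\kappa\}
\]
is compact, and its boundary consists of finitely many disjoint analytic Jordan curves. Suppose it is nonempty. Filling its holes gives a finite union $E$ of disjoint closed Jordan domains with analytic boundaries, and $\kappa|f(rz)|\le|g(rz)|$ on $\D\setminus E$.

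The function
\[
\psi(z)=\min\Big\{1,\frac{(\varphi(rz)-\varepsilon)_+}{1-\varepsilon}\Big\}
\]
belongs to $W_0^{1,2}(\D)$. It equals $1$ a.e.\ on $K$, because $rK\setminus U$ contains only common zeros of $f$ and $g$. Since $K$ contains an inner collar of $\partial E$, we may redefine $\psi$ to be $1$ on all of $E$ without increasing its energy. Dirichlet's principle and \eqref{eq:energy} give $\En(v)\le\En(\psi)\le1/\log(1/c)$ for the potential $v$ of $E$. Thus $1/R\le c$.

\paragraph{Passing to the limit.}
Let $\log w_n$ be smooth subharmonic functions decreasing to $\log w(rz)$ near $\overline\D$, and put $\sigma(z)=|g(rz)|^2-\kappa^2|f(rz)|^2$. Then \eqref{eq:regular} gives
\[
\int_\D\sigma_+\,w_n\,dA\ge\Lambda(c)\int_\D\sigma_-\,w_n\,dA .
\]
This also holds if $K$ is empty, since then $\sigma_-=0$. Let $n\to\infty$ and $\kappa\to1$ by dominated convergence. We obtain the desired inequality with both integrals restricted to $r\D$. Since $r>1-\varepsilon$ and $\varepsilon$ is arbitrarily small, monotone convergence gives $I_+\ge\Lambda(c)I_-$. \qed

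\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The norms.}
We have $\beta^2=1/10$ and $1/\beta=5\alpha_0$. Expanding in power series,
\[
f_{\alpha_0}=\alpha_0\sum_{j\ge0}(6j+1)\beta^jz^{6j},\qquad g_{\alpha_0}=\sum_{j\ge0}(3j+1)\beta^jz^{6j+1}.
\]
Since $\|z^k\|_{A^2}^2=1/(k+1)$,
\[
\|f_{\alpha_0}\|_{A^2}^2=\frac25\sum_{j\ge0}\frac{6j+1}{10^j}=\frac{20}{27}=\frac12\sum_{j\ge0}\frac{3j+1}{10^j}=\|g_{\alpha_0}\|_{A^2}^2 .
\]
With $\beta$ fixed, the derivative of $\|f_\alpha\|_{A^2}^2-\|g_\alpha\|_{A^2}^2$ at $\alpha=\alpha_0$ is
\[
2\alpha_0\sum_{j\ge0}(j+1)\beta^{2j}-\sum_{j\ge1}j\beta^{2j-1}=\frac{2\alpha_0-\beta}{(1-\beta^2)^2}>0 .
\]
So $\|f_\alpha\|_{A^2}>\|g_\alpha\|_{A^2}$ for $\alpha$ slightly larger than $\alpha_0$.

\paragraph{The exceptional set.}
Put $\zeta=z^6$ and $\phi_\alpha(\zeta)=(\alpha+\zeta)/(1+\alpha\zeta)$. Then $|f_\alpha/g_\alpha|^6=|\phi_\alpha(\zeta)|^6/|\zeta|$. Let $B$ be the closed disk with diameter $[-0.049,\,0.115]$. We claim that
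\begin{equation}\label{eq:circle}
|\phi_{\alpha_0}(\zeta)|^{12}<|\zeta|^2\quad\text{on }\partial B .
\end{equation}
It holds at the two ends of the diameter, since
\[
\phi_{\alpha_0}(0.115)^6<0.697^6<0.115,\qquad\phi_{\alpha_0}(-0.049)^6<0.603^6<0.049 .
\]
On $\partial B$ we have $|\zeta|^2=0.066x+0.005635$, where $x=\operatorname{Re}\zeta$. So $P=|\alpha_0+\zeta|^2$ and $Q=|1+\alpha_0\zeta|^2$ are affine functions of $x$. They satisfy $P'>Q'>0$, $0<P<0.56$ and $Q>0.93$. Hence $X=P'/P$ and $Y=Q'/Q$ satisfy $X>1.6\,Y>0$, and
\[
\big((P/Q)^6\big)''=6(P/Q)^6(X-Y)(5X-7Y)>0 .
\]
Thus $|\phi_{\alpha_0}|^{12}-|\zeta|^2$ is convex in $x$ and negative at both ends, which proves \eqref{eq:circle}.

By continuity, \eqref{eq:circle} persists for $\alpha$ near $\alpha_0$. The quotient $f_\alpha/g_\alpha$ is holomorphic on $\overline\D\setminus\{0\}$ and has modulus $1$ on $\T$, and $0$ is an interior point of $B$. The maximum principle therefore gives $\{|f_\alpha|>|g_\alpha|\}\subset\{z:z^6\in B\}$.

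\paragraph{The capacity.}
An automorphism of $\D$ maps $B$ onto a disk $\{|\zeta|\le\varrho\}$, where
\[
\frac{2\varrho}{1+\varrho^2}=\frac{0.115+0.049}{1+0.115\cdot0.049}<0.1631 .
\]
This gives $\varrho<0.0825<0.66^6$. The potential $v$ of $B$ has energy $1/\log(1/\varrho)$, so $v(z^6)$ has energy $6/\log(1/\varrho)$. Using $v(z^6)$ as a test function, we conclude that
\[
\hcap\{|f_\alpha|>|g_\alpha|\}\le\varrho^{1/6}<0.66 .
\]
This proves Theorem~\ref{thm:upper}. \qed

\end{document}
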